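# A Short Convergence Proof for a Split Common Fixed-Point Algorithm without Prior Knowledge of Operator Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $U_i$, $T_j$ be quasi-nonexpansive mappings with $U_i-I$, $T_j-I$ demiclosed at the origin, and suppose that the problem

$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j)\quad\text{with}\quad Ax=By \tag{1}$$

has a solution. The main theorem of Zhao and He [Filomat 31 (2017), 559–573] states that their first parallel algorithm, with weights bounded away from zero, converges weakly to a solution and satisfies $\|Ax_k-By_k\|\to0$. We derive both assertions from a single inequality, under exactly the original hypotheses. The theorem also states that the differences of consecutive iterates tend to zero in norm. We prove this for bounded stepsizes, on which the original proof relies, and show by an example that it is false in general. The same method gives weak convergence of their first cyclic algorithm under the original hypotheses, and of their other two algorithms for bounded stepsizes. A second example shows that this last restriction cannot be omitted.

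*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Keywords.* Split common fixed-point problem, quasi-nonexpansive mapping, self-adaptive stepsize, weak convergence, Hilbert space.

## 1. Introduction

All spaces in this paper are real Hilbert spaces. The identity operator is written $I$, and $F(T)$ is the set of fixed points of a mapping $T$.

The split feasibility problem of Censor and Elfving [6] asks for a point $x$ of a closed convex set $C$ whose image $Ax$ lies in a closed convex set $Q$. Byrne [2] solved it by the CQ algorithm, and Censor and Segal [7] replaced $C$ and $Q$ by fixed-point sets. Moudafi [11] introduced the coupling $Ax=By$. For problem (1) with $p=r=1$ and firmly quasi-nonexpansive mappings, Moudafi and Al-Shemas [12] used the iteration $x_{k+1}=U_1u_k$, $y_{k+1}=T_1v_k$, where

$$u_k=x_k-\gamma_kA^*(Ax_k-By_k),\qquad v_k=y_k+\gamma_kB^*(Ax_k-By_k). \tag{2}$$

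Their stepsizes depend on $\|A\|$ and $\|B\|$.

López et al. [10] removed the operator norm from the CQ algorithm by computing the stepsize from the current iterate. Related methods for the coupling $Ax=By$ appear in [14, 17, 19]. Zhao and He [18] treated the general problem (1) with the rule

$$\epsilon<\gamma_k<\frac{2\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}-\epsilon\qquad\text{if }Ax_k\ne By_k, \tag{3}$$

where $\epsilon>0$ is fixed. Their main result [18, Theorem 3.3] concerns Parallel Algorithm 1 below. Under the hypotheses of our Theorem 3.2, it asserts that

- **(a)** $(x_k,y_k)$ converges weakly to a solution of (1);
- **(b)** $\|Ax_k-By_k\|\to0$;
- **(c)** $\|x_{k+1}-x_k\|\to0$ and $\|y_{k+1}-y_k\|\to0$.

Theorems 3.4–3.6 of [18] assert the same for three variants.

The proof in [18] estimates the two coordinates separately and the mappings one at a time. It then compares $u_k$ with $x_k$, using the claim that (3) makes $\{\gamma_k\}$ bounded. This claim can fail in infinite dimensions.

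The closest general approach is that of Cegielski, Reich and Zalas [4, 5]. It shows that the Landweber step is strongly quasi-nonexpansive and has a demiclosedness property, and that both properties pass to convex combinations and products. It needs uniform strong quasi-nonexpansiveness, which (3) does not provide. Both arguments yield (c) along the way (see [4, Lemma 2.10]). Since Example 3.7 below refutes (c), neither can cover all stepsizes allowed by (3).

In this paper we compare $u_k$ with the *next* iterate $x_{k+1}$. That iterate is a weighted mean of $u_k,U_1u_k,\dots,U_pu_k$, and the variance identity shows at once that all these points approach their mean. Together with a one-line estimate for the step (2), this proves (a) and (b) for all stepsizes in (3). It also gives a necessary and sufficient condition for (c), which bounded stepsizes satisfy.

The ingredients are classical. The product-space operator $[A,\,-B]$ is used by Byrne and Moudafi [3]; see also Xu and Cegielski [16]. The final step is Opial's argument [13] for Fejér monotone sequences [1]. An inequality that treats all terms of a convex combination together is recorded in [4, Fact 2.7]. Wang and Cui [15] gave a simplified proof for a cyclic algorithm with one linear operator. The contribution here is the arrangement that makes the comparison of $u_k$ with $x_k$ unnecessary, together with the two examples.

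## 2. Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. A weak cluster point is the weak limit of a subsequence. Let $T:H\to H$.

- $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|T\xi-q\|\le\|\xi-q\|$ for all $\xi\in H$ and $q\in F(T)$.
- $T-I$ is *demiclosed at the origin* if $\xi_k\rightharpoonup\xi$ and $T\xi_k-\xi_k\to0$ imply $T\xi=\xi$.

For a finite convex combination $m=\sum_ia_i\xi_i$ and any $q\in H$, we have the variance identity

$$\|m-q\|^2+\sum_ia_i\|\xi_i-m\|^2=\sum_ia_i\|\xi_i-q\|^2. \tag{4}$$

To see this, expand $\|(\xi_i-m)+(m-q)\|^2$ and use $\sum_ia_i(\xi_i-m)=0$.

**Lemma 2.1** ([13, 1]). *Let $\Gamma\subset H$ be nonempty. Suppose that $\|z_k-q\|$ is nonincreasing for each $q\in\Gamma$, and that all weak cluster points of $\{z_k\}$ lie in $\Gamma$. Then $\{z_k\}$ converges weakly to a point of $\Gamma$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $q,q'$ coincide. Since $\|z_k-q'\|^2-\|z_k-q\|^2$ converges, so does $\langle z_k,q-q'\rangle$. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, whence $q=q'$. □

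## 3. Convergence without Prior Knowledge of Operator Norms

As in [18], the following **standing assumptions** hold throughout. The operators $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. The mappings $U_i:H_1\to H_1$ $(1\le i\le p)$ and $T_j:H_2\to H_2$ $(1\le j\le r)$ are quasi-nonexpansive, and $U_i-I$, $T_j-I$ are demiclosed at the origin. The solution set $\Gamma$ of (1) is nonempty.

On the Hilbert space $H_1\times H_2$ define $G(x,y)=Ax-By$, so that $G^*h=(A^*h,-B^*h)$. Put

$$z_k=(x_k,y_k),\qquad w_k=(u_k,v_k),\qquad g_k=G^*Gz_k.$$

Then (2) becomes $w_k=z_k-\gamma_kg_k$, and (3) becomes

$$\epsilon<\gamma_k<2\tau_k-\epsilon,\qquad\tau_k:=\frac{\|Gz_k\|^2}{\|g_k\|^2},\qquad\text{if }Gz_k\neq0. \tag{5}$$

The denominator is nonzero because $\langle g_k,z_k\rangle=\|Gz_k\|^2$. If $Gz_k=0$, then $w_k=z_k$ whatever the stepsize, and we set $\gamma_k=0$.

### 3.1. Parallel Algorithms

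Start from any $z_0$, and compute $u_k,v_k$ by (2) with a stepsize satisfying (5). Let $\alpha_k^i,\beta_k^j\ge0$ with $\sum_{i=0}^p\alpha_k^i=\sum_{j=0}^r\beta_k^j=1$, and set $U_0=I$, $T_0=I$. The first algorithm of [18] is

$$x_{k+1}=\sum_{i=0}^p\alpha_k^iU_iu_k,\qquad y_{k+1}=\sum_{j=0}^r\beta_k^jT_jv_k. \tag{Parallel Algorithm 1}$$

The second requires $\beta_k^0=\alpha_k^0$, and its weights $\beta_k^j$, $j\ge1$, are called $s_k^j$ in [18]:

$$x_{k+1}=\alpha_k^0x_k+\sum_{i=1}^p\alpha_k^iU_iu_k,\qquad y_{k+1}=\alpha_k^0y_k+\sum_{j=1}^r\beta_k^jT_jv_k. \tag{Parallel Algorithm 2}$$

Each algorithm uses its own formula also when $Gz_k=0$.

The hypothesis on the weights in [18] is $\liminf_k\alpha_k^0\alpha_k^i>0$ and $\liminf_k\beta_k^0\beta_k^j>0$ for all $i,j\ge1$. Since the weights lie in $[0,1]$, this is equivalent to

$$\liminf_k\alpha_k^i>0\quad(0\le i\le p),\qquad\liminf_k\beta_k^j>0\quad(0\le j\le r). \tag{6}$$

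### 3.2. Cyclic Algorithms

Let $i(k)=(k\bmod p)+1$, $j(k)=(k\bmod r)+1$ and $\alpha_k,\beta_k\in[0,1]$. *Cyclic Algorithms 1 and 2* are the two schemes above with

$$\alpha_k^0=\alpha_k,\qquad\alpha_k^{i(k)}=1-\alpha_k,\qquad\beta_k^0=\beta_k,\qquad\beta_k^{j(k)}=1-\beta_k,$$

and all other weights zero. In Cyclic Algorithm 2, $\beta_k=\alpha_k$.

**Remark 3.1.** If $G$ has closed range, then (5) does make $\{\gamma_k\}$ bounded. Indeed, by the open mapping theorem there is $M$ such that every $h$ in the range equals $Gz$ for some $z$ with $\|z\|\le M\|h\|$. Then $\|h\|^2=\langle G^*h,z\rangle\le M\|G^*h\|\|h\|$, so $\tau_k\le M^2$. This covers finite-dimensional $H_3$, and also the case $H_2=H_3$, $B=I$. In these cases each of the four theorems below gives all of (a), (b) and (c).

### 3.3. Convergence Theorems

**Theorem 3.2.** *Under the standing assumptions, let $\{z_k\}$ be generated by Parallel Algorithm 1 with weights satisfying (6). Then (a) and (b) hold. Moreover, (c) holds if and only if $\gamma_kg_k\to0$, and in particular whenever $\{\gamma_k\}$ is bounded.*

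*Proof.* Let $q\in\Gamma$. Since $Gq=0$, we have $\langle g_k,z_k-q\rangle=\|Gz_k\|^2$. Hence, if $Gz_k\ne0$,

$$\|z_k-q\|^2-\|w_k-q\|^2=\gamma_k(2\tau_k-\gamma_k)\|g_k\|^2\ge\epsilon\tau_k\|g_k\|^2=\epsilon\|Gz_k\|^2, \tag{7}$$

because $\gamma_k$ and $2\tau_k-\gamma_k$ both exceed $\epsilon$ and one of them is at least $\tau_k$. If $Gz_k=0$, both ends of (7) vanish.

Put

$$V_k=\sum_{i=0}^p\alpha_k^i\|U_iu_k-x_{k+1}\|^2+\sum_{j=0}^r\beta_k^j\|T_jv_k-y_{k+1}\|^2.$$

Identity (4) in each coordinate, together with quasi-nonexpansiveness, gives $\|z_{k+1}-q\|^2+V_k\le\|w_k-q\|^2$. Therefore

$$\|z_{k+1}-q\|^2+\epsilon\|Gz_k\|^2+V_k\le\|z_k-q\|^2. \tag{8}$$

Thus $\|z_k-q\|$ is nonincreasing, $Gz_k\to0$ and $V_k\to0$. This proves (b) and, by (6),

$$U_iu_k-x_{k+1}\to0\quad(0\le i\le p),\qquad T_jv_k-y_{k+1}\to0\quad(0\le j\le r). \tag{9}$$

The case $i=j=0$ of (9) says that $w_k-z_{k+1}\to0$. Subtracting it from the other cases gives $U_iu_k-u_k\to0$ and $T_jv_k-v_k\to0$. Suppose that $z_{k+1}\rightharpoonup z^*=(x^*,y^*)$ along a subsequence. Then $w_k\rightharpoonup z^*$ along the same subsequence, so $U_ix^*=x^*$ and $T_jy^*=y^*$ by demiclosedness. Also $Gz^*=0$, since $G$ is weakly continuous. Hence $z^*\in\Gamma$, and Lemma 2.1 gives (a).

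Finally, $(z_{k+1}-z_k)+\gamma_kg_k=z_{k+1}-w_k\to0$, which is the criterion for (c). Bounded stepsizes satisfy it because $g_k=G^*Gz_k\to0$. □

This completes the proof of the main theorem. We turn to the three variants.

**Theorem 3.3.** *Under the standing assumptions, let $\{z_k\}$ be generated by Parallel Algorithm 2 with weights satisfying (6). Then (b) and (c) hold. If $\{\gamma_k\}$ is bounded, then (a) holds.*

*Proof.* Let $V_k'$ be $V_k$ with $U_0u_k$, $T_0v_k$ replaced by $x_k$, $y_k$. For $q\in\Gamma$, (4) and (7) give

$$\begin{aligned}\|z_{k+1}-q\|^2+V_k'&\le\alpha_k^0\|z_k-q\|^2+(1-\alpha_k^0)\|w_k-q\|^2\\&\le\|z_k-q\|^2-(1-\alpha_k^0)\epsilon\|Gz_k\|^2.\end{aligned} \tag{10}$$

So $\|z_k-q\|$ is nonincreasing and $V_k'\to0$. Since $1-\alpha_k^0\ge\alpha_k^1$, we also get (b). The terms of index $0$ in $V_k'$ give (c), and the others give (9) for $i,j\ge1$.

If $\{\gamma_k\}$ is bounded, then $w_k-z_k\to0$, so (9) holds for $i=j=0$ as well. The paragraph following (9) now proves (a). □

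**Theorem 3.4.** *Under the standing assumptions, let $\{z_k\}$ be generated by Cyclic Algorithm 1 with $\alpha_k,\beta_k\in(\delta,1-\delta)$ for some $\delta>0$. Then all conclusions of Theorem 3.2 hold.*

*Proof.* Inequality (8) is valid for arbitrary weights. It shows that $\|z_k-q\|$ is nonincreasing for $q\in\Gamma$, and that

$$Gz_k\to0,\qquad w_k-z_{k+1}\to0,\qquad U_{i(k)}u_k-u_k\to0,\qquad T_{j(k)}v_k-v_k\to0. \tag{11}$$

This gives (b), and the criterion for (c) follows as before.

The bounded sequence $w_k-z_k=-\gamma_kG^*Gz_k$ lies in $(\ker G)^\perp$. Its weak cluster points also lie in $\ker G$, because $G(w_k-z_k)\to0$ by (11). Hence $w_k-z_k\rightharpoonup0$, and so $z_{k+1}-z_k\rightharpoonup0$.

Let $z_{k_m}\rightharpoonup z^*=(x^*,y^*)$ and fix $i\in\{1,\dots,p\}$. Choose $l_m\in\{k_m,\dots,k_m+p-1\}$ with $i(l_m)=i$. The two weak limits just obtained give $w_{l_m}\rightharpoonup z^*$. Thus $U_ix^*=x^*$ by (11) and demiclosedness. In the same way $T_jy^*=y^*$ for each $j$. As $Gz^*=0$, Lemma 2.1 gives (a). □

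**Theorem 3.5.** *Under the standing assumptions, let $\{z_k\}$ be generated by Cyclic Algorithm 2 with $\alpha_k\in(\delta,1-\delta)$ for some $\delta>0$. Then (b) and (c) hold. If $\{\gamma_k\}$ is bounded, then (a) holds.*

*Proof.* Inequality (10) shows that $\|z_k-q\|$ is nonincreasing for $q\in\Gamma$. It also gives (b), (c), $U_{i(k)}u_k-x_{k+1}\to0$ and $T_{j(k)}v_k-y_{k+1}\to0$. For bounded stepsizes $w_k-z_k\to0$, so (11) holds, and the last two paragraphs of the preceding proof apply. □

**Remark 3.6** (Relationship to the work of Zhao and He). Line (7) replaces the computations (18)–(22) of [18] and bounds the residual explicitly, with no operator norm. Identity (4) replaces the convexity inequalities of [18, Lemmas 2.3 and 2.5–2.8] and the repetition of the argument for each index. The steps showing that $\{\gamma_k\}$ is bounded and that $u_k-x_k\to0$, $v_k-y_k\to0$ disappear from the proof of (a) in Theorem 3.2. The terms of index $0$ in $V_k$ do their work.

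### 3.4. Unbounded Stepsizes

The next two examples show that the boundedness assumption cannot be deleted from any statement above in which it occurs. Both turn a vector slowly through an orthonormal sequence, a device familiar from Genel and Lindenstrauss [8] and Hundal [9]. The mappings are discontinuous, as [18] explicitly permits.

Let $H_1=H_3=\ell_2$ with orthonormal basis $e_0,e_1,\dots$. Put $Ae_0=0$ and $Ae_n=2^{-n}e_n$ for $n\ge1$. Take $H_2=\mathbb R$, $B=0$, $p=r=1$, $T_1=I$, $y_k=0$, and all weights equal to $\frac12$. The parallel and cyclic algorithms then coincide, and $u_k=x_k-\gamma_kA^2x_k$. In each example we construct $U=U_1$ with $\|U\xi\|\le\|\xi\|$ for all $\xi$ and $F(U)=\{0\}$. Such a mapping is quasi-nonexpansive, and $\Gamma=\{0\}\times\mathbb R$.

We number the iterates from $k=2$. For $k=2^n+m$ with $n\ge1$ and $0\le m<2^n$, put

$$\lambda_k=4^{-n},\qquad\theta_k=2^{-n-1}\pi,\qquad h_k=\cos(m\theta_k)e_n+\sin(m\theta_k)e_{n+1}.$$

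Then $\|h_k\|=1$, $h_k\rightharpoonup0$, $\lambda_k\le\frac14$ and $\sum_k\lambda_k=1$. Moreover,

$$\langle h_k,h_{k+1}\rangle=\cos\theta_k\ge1-\tfrac54\lambda_k,\qquad\sin\theta_k\ge2^{-n}>\lambda_k. \tag{12}$$

In both examples $x_k$ will be a nonzero multiple of $h_k$ plus a multiple of $e_0$. On the span of $e_n,e_{n+1}$, the eigenvalues of $A^2$ are $\lambda_k$ and $\lambda_k/4$. Hence

$$\|Ah_k\|^2\le\lambda_k,\qquad\frac{\lambda_k}4\le\|A^2h_k\|\le\lambda_k,\qquad\tau_k=\frac{\|Ah_k\|^2}{\|A^2h_k\|^2}\ge\frac1{\lambda_k}, \tag{13}$$

and $\tau_k=1/\lambda_k$ when $k$ is a power of $2$. Both $\gamma_k=1$ and $\gamma_k=2\tau_k-1$ satisfy (5) for every $\epsilon\in(0,1)$.

**Example 3.7** (Assertion (c) of [18, Theorems 3.3 and 3.5] can fail). If $k$ is a power of $2$, set $\gamma_k=2\tau_k-1$ and $\sigma_k=-1$. Otherwise set $\gamma_k=1$ and $\sigma_k=1$. In both cases

$$b_k:=(I-\gamma_kA^2)h_k=\sigma_k(h_k-A^2h_k),\qquad0<\|b_k\|<1.$$

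Define $c_2=1$, $c_{k+1}=c_k\langle b_k,h_{k+1}\rangle$ and $x_k=c_kh_k$. Then $u_k=c_kb_k$, and $x_{k+1}$ is the orthogonal projection of $u_k$ onto the line $\mathbb Rh_{k+1}$. By (12) and (13),

$$\sigma_k\langle b_k,h_{k+1}\rangle\ge1-\tfrac94\lambda_k>0.$$

Since $\sum_k\lambda_k<\infty$, it follows that $c:=\inf_k|c_k|>0$. The points $u_k$ are nonzero and tend weakly to $0$. They are distinct, because $\|u_{k+1}\|<\|x_{k+1}\|\le\|u_k\|$. Define

$$Uu_k=2x_{k+1}-u_k,\qquad U\xi=0\ \text{ for all other }\xi.$$

Then $\{x_k\}$ is generated by Algorithm 1. The point $Uu_k$ is the reflection of $u_k$ in $\mathbb Rh_{k+1}$, so $\|Uu_k\|=\|u_k\|$. Also $Uu_k\ne u_k$, since the distance from $b_k$ to that line is at least $\sin\theta_k-\lambda_k>0$. Thus $F(U)=\{0\}$.

To check demiclosedness, let $\xi_l\rightharpoonup\xi$ and $U\xi_l-\xi_l\to0$. If infinitely many $\xi_l$ lie outside $\{u_k\}$, those terms tend to $0$, so $\xi=0$. Otherwise $\xi_l=u_{k(l)}$ for large $l$. Then $k(l)\to\infty$ because no $u_k$ is fixed, and again $\xi=0$.

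All hypotheses therefore hold. But if $k$ is a power of $2$, then $\langle x_k,x_{k+1}\rangle=c_kc_{k+1}\cos\theta_k<0$, and so $\|x_{k+1}-x_k\|\ge c$.

**Example 3.8** (Assertion (a) of [18, Theorems 3.4 and 3.6] can fail). Take $\gamma_k=2\tau_k-1$ for all $k$. Define $c_2=1$, $c_{k+1}=(1-\lambda_k)c_k$ and $x_k=c_k(e_0+h_k)$. Then $c_k$ decreases strictly to some $c>0$. The $e_0$-coordinate of $u_k$ is $c_k$, so the points $u_k$ are distinct and nonzero. Define

$$Uu_k=2x_{k+1}-x_k,\qquad U\xi=0\ \text{ for all other }\xi.$$

Then $\{x_k\}$ is generated by Algorithm 2. By (12) and (13),

$$\|u_k\|^2=\|x_k\|^2-(2\tau_k-1)\|A^2x_k\|^2\ge\|x_k\|^2-2\|Ax_k\|^2\ge c_k^2(2-2\lambda_k),$$

$$\|Uu_k\|^2=c_k^2\big[2-4(1-\lambda_k)(\cos\theta_k-1+2\lambda_k)\big]\le c_k^2\big[2-3(1-\lambda_k)\lambda_k\big]\le c_k^2(2-2\lambda_k).$$

Thus $\|Uu_k\|\le\|u_k\|$. The $e_0$-coordinate of $Uu_k-u_k$ is $2(c_{k+1}-c_k)\ne0$, so $F(U)=\{0\}$.

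Next, $Uu_k-x_k=2(x_{k+1}-x_k)\to0$, whereas $\|u_k-x_k\|=\gamma_kc_k\|A^2h_k\|\ge c/4$ by (13). Hence $\inf_k\|Uu_k-u_k\|>0$. Any sequence with $U\xi_l-\xi_l\to0$ therefore eventually avoids $\{u_k\}$ and tends to $0$. So $U-I$ is demiclosed at the origin.

All hypotheses hold, yet $x_k\rightharpoonup ce_0\notin F(U)$.

**Remark 3.9.** Metric projections onto nonempty closed convex sets and resolvents of maximal monotone operators are nonexpansive, so they satisfy the demiclosedness assumption [13, Lemma 2]. Theorems 3.2–3.5 therefore apply, with their stated conditions, to the split feasibility and variational problems at the end of [18] whenever these have a solution.
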